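\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{problem}[2][Problem]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}\hskip \labelsep {\bfseries #2}]}{\end{trivlist}}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hcE}{\widehat{\mathcal{E}}}

\begin{document}

\title{Scheduling under dynamic speed-scaling with arbitrary private delay costs:\\ a truthful-in-expectation approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The users of a shared processor want their results early, and running faster costs energy. We study the minimization of delay costs plus energy on one preemptive machine that draws power $s^\alpha$ at speed $s$, for a fixed rational $\alpha>1$. Release dates and workloads are known in advance, and each user has a private, arbitrary nondecreasing delay cost function. For every fixed $\eps>0$ we give a randomized polynomial time mechanism that is truthful in expectation. Its expected social cost is within a factor $1+\eps$ of the best schedule with delays in $[1/T,T]$, where $T$ is a public number written in binary. In particular we obtain a randomized polynomial time approximation scheme for weighted flow time plus energy. A variant for $n\ge2$ users, whose cost shares may be negative, charges exactly the consumed energy and has ratio $1+\eps+O(n^{-1/\alpha})$. We also show that exact budget balance forces some loss for every $n\ge 2$, and that general delay costs admit no fully polynomial scheme unless $\mathrm{NP}=\mathrm{RP}$.
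\end{abstract}

\paragraph{Keywords:}
scheduling, speed-scaling, flow time, approximation scheme, mechanism design, cost sharing.

\section{Introduction}

Electricity is a large part of the cost of a computing service. A processor can save much of it by slowing down, but then its users wait longer. Only they know how much this matters to them, and they will tell the operator only if it is in their interest to do so.

The standard model for this trade-off is due to Yao, Demers and Shenker~\cite{YDS}. With release dates, flow time and energy can be optimized together in polynomial time for identical jobs~\cite{PUW,AF}. For arbitrary workloads, online algorithms give a factor $2$ for flow time plus energy~\cite{AWT} and a factor depending on $\alpha$ for the weighted version~\cite{BPS}. Even the unweighted problem is NP-hard when the power function is part of the input~\cite{AGHV}. For linear delay costs and a common release date, Megow and Verschae~\cite{MV} gave a polynomial time approximation scheme (PTAS).

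On a machine of fixed speed, weighted flow time has a PTAS~\cite{ARW1}. For arbitrary delay costs there is a polynomial time approximation with a doubly logarithmic ratio~\cite{BP} and a quasi-polynomial time $(2+\eps)$-approximation~\cite{ARW2}. With a common release date, the optimal cost can be reached in polynomial time at speed $1+\eps$~\cite{HMW}. All these algorithms take the delay costs as given.

D\"urr, Je\.z and V\'asquez~\cite{DJV} asked for a mechanism that is at once truthful, budget-balanced and efficient. They consider linear delay costs and a common release date. Their mechanism is truthful and charges between $1$ and $\alpha+1$ times the energy. It fixes the order of the jobs before hearing the users, and they point out that it has no constant guarantee against the best order. They also ask how the overcharge could be returned. Using the optimal order, as in~\cite{V}, requires solving a problem for which no polynomial algorithm is known. A related game, where users announce deadlines, is studied in~\cite{DJV2}.

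In this paper we obtain the three properties together, with truthfulness holding in expectation and an efficiency loss that becomes arbitrarily small for many users. We do so for one preemptive machine with public release dates and workloads, and arbitrary nondecreasing private delay costs. The benchmark is the best schedule, in any order, whose delays lie in a public and possibly exponentially wide interval.

Specifically, we give a polynomial time mechanism with expected ratio $1+\eps$ that is truthful in expectation (Theorem~\ref{thm:mech}). To our knowledge no PTAS was known with release dates, even without incentives and even for unweighted flow time plus energy. In quasi-polynomial time the mechanism can be made deterministic (Theorem~\ref{thm:det}). If cost shares may be negative, the overcharge can be removed entirely while the ratio grows by $O(n^{-1/\alpha})$ (Theorem~\ref{thm:bb}). Theorems~\ref{thm:hard} and~\ref{thm:imp} show that a fully polynomial scheme is unlikely, and that exact balance has a positive price for every $n\ge2$.

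Several ingredients are borrowed. Truthfulness comes from optimizing exactly over a fixed set of lotteries~\cite{LS,DD}, and budget balance from setting aside a random user~\cite{GL,F}. We sample a linear program down a tree as in~\cite{GKR,GTW}, and we round assignments by flows as in~\cite{BCKM}. Aligning windows with a tree of intervals, and splitting an instance into polynomially bounded ones, are familiar in scheduling; see for example~\cite{ILMT,FKL}. The new part is a linear program of polynomial size whose constraints ignore the delay costs, together with a rounding that preserves each user's delay distribution exactly and loses only a factor $1+\eps$ in energy.

\section{The Model}

There are $n$ players. Player $j$ owns a job with a rational release date $r_j\ge0$ and a rational workload $w_j>0$, both known to the operator in advance. The player also has a private nondecreasing function $f_j:(0,\infty)\to[0,\infty)$, and suffers the cost $f_j(d_j)$ if the result is delivered at time $r_j+d_j$. We call $d_j$ the \emph{delay}. The player announces a function $\hat f_j$ of the same kind, which the operator can query at rational points, receiving rational answers. The setting of~\cite{DJV} is $r_j=0$ and $f_j(d)=p_jd$.

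The operator chooses the delays and a \emph{schedule}. A schedule gives each job a rate $\rho_j(t)\ge0$, a step function supported in $[r_j,r_j+d_j)$ with $\int\rho_j=w_j$. A result that is ready early is held until time $r_j+d_j$. The speed is $\sigma=\sum_j\rho_j$ and the energy is
\[
\|\sigma\|^\alpha=\int\sigma(t)^\alpha\,dt ,
\]
where $\alpha>1$ is a fixed rational and $\|\cdot\|$ is the $L^\alpha$ norm. On an interval where all rates are constant the jobs can be run one after another at speed $\sigma$, so this is ordinary preemptive scheduling. We write $E(\vec d)$ for the least energy needed for the delays $\vec d$. A schedule attaining it can be found in polynomial time~\cite{YDS}.

The \emph{social cost} is the energy plus $\sum_jf_j(d_j)$. We compare it with
\[
\OPT=\inf\Big\{E(\vec d)+\sum_jf_j(d_j)\ :\ \vec d\in[1/T,T]^n\Big\},
\]
where $T$ is a public positive integer. The bound $T$ restricts only the benchmark. Running times are measured in the binary length of $\vec r$, $\vec w$, $T$ and the answers to queries. Randomized algorithms may toss coins of rational bias.

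\subsection{Desirable properties}

The operator charges player $j$ a cost share $b_j$, and the player wants to minimize the \emph{penalty} $f_j(d_j)+b_j$. A mechanism is
\begin{itemize}
\item \emph{truthful in expectation} if announcing $f_j$ minimizes the expected penalty of player $j$, whatever the others announce. The expectation is over the coins of the mechanism only. A deterministic mechanism with this property is \emph{truthful}.
\item \emph{exactly budget-balanced} if $\sum_jb_j$ always equals the consumed energy.
\item \emph{$c$-efficient} if, under true announcements, the expected social cost is at most $c\cdot\OPT$.
\end{itemize}

\section{Optimizing social cost}\label{sec:opt}

With known delay costs the operator faces the following problem.

\begin{problem}{A}
Given $\vec r,\vec w,\vec f$ and $T$, find delays $\vec d$ for which $E(\vec d)+\sum_jf_j(d_j)$ is close to $\OPT$.
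\end{problem}

We replace it by a problem that can be solved exactly. A \emph{plan} $P$ consists of a random delay vector $\vec d^P$ and a number $\hE(P)$, its \emph{nominal energy}. A \emph{range} is a set of plans.

\begin{problem}{B}
Given a range and $\vec f$, find a plan $P$ in the range minimizing
$\val_{\vec f}(P)=\hE(P)+\sum_j\Ex f_j(d^P_j)$.
\end{problem}

In this section $1/\eps$ is an integer, large enough in terms of $\alpha$. Constants in $O(\cdot)$ depend only on $\alpha$, and those in $O_\eps(\cdot)$ may also depend on $\eps$. A range is \emph{accurate} on a set $X$ of delay vectors if
\begin{itemize}
\item[(R1)] every plan satisfies $\Ex\,E(\vec d^P)\le(1+O(\eps))\hE(P)$, and
\item[(R2)] for every $\vec d\in X$, some plan has $\vec d^P\le\vec d$ with probability one and $\hE(P)\le(1+O(\eps))E(\vec d)$.
\end{itemize}

\begin{theorem}\label{thm:range}
There is a range that depends only on $\alpha,\eps,\vec r,\vec w,T$ and is accurate on $[1/T,T]^n$. For fixed $\alpha$ and $\eps$, one can in polynomial time solve Problem~B exactly on this range, compute the nominal energy of the optimal plan and the distribution of each of its delays, and sample its delay vector.
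\end{theorem}

The proof takes most of this section. We first treat instances with polynomially bounded data, and arrange time in a tree of logarithmic height. Each node receives a label that counts the large jobs placed there without naming them, so only polynomially many label sequences can occur on a path. A linear program chooses a distribution of labels, and delays and rates conditional on the labels. We sample the labels from the root down and then assign the jobs from the leaves up. Rounding errors arise at every level, and the main work is to show that they do not add up over the levels.

\subsection{Three inequalities}

A \emph{task} $(I,w)$ asks for work $w$ inside the interval $I$, its \emph{window}. Windows are closed on the left and open on the right. Let $E(\mathcal J)$ be the least energy of a finite family $\mathcal J$ of tasks. By convexity, an optimal schedule can be taken constant between consecutive window endpoints. It runs each task only where the speed is lowest in its window, so the speed is at least $w/|I|$ throughout $I$. We use the following facts.
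\begin{itemize}
\item[(E1)] $E^{1/\alpha}$ is subadditive under unions of families, by the triangle inequality. It is monotone and homogeneous of degree one in the workloads.
\item[(E2)] $E$ is superadditive under disjoint unions, since $(x+y)^\alpha\ge x^\alpha+y^\alpha$. A single task has energy $w^\alpha|I|^{1-\alpha}$.
\item[(E3)] A random subfamily containing each task with probability at most $p$ has expected energy at most $pE(\mathcal J)$. Indeed, its part $\sigma'$ of the optimal speed $\sigma$ satisfies $\Ex\,\sigma'^\alpha\le\sigma^{\alpha-1}\Ex\,\sigma'\le p\sigma^\alpha$.
\end{itemize}
For $\lambda\ge1$, let $\lambda I$ be the interval of length $\lambda|I|$ with the same center as $I$. The first lemma lets us move windows and cap rates.

\begin{lemma}\label{lem:cap}
Let $\mathcal J=(I_j,w_j)_j$ and $\mathcal J'=(I'_j,w_j)_j$ with $I_j\subseteq\lambda I'_j$ for all $j$, and let $\kappa>2$. Then $\mathcal J'$ has a schedule, constant between consecutive window endpoints, with rates $\rho'_j\le\kappa w_j/|I'_j|$ and energy at most
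\[
\Big(\frac{\lambda}{1-2/\kappa}\Big)^{\alpha-1}E(\mathcal J).
\]
In particular $E(\mathcal J')^{1/\alpha}\le\lambda E(\mathcal J)^{1/\alpha}$.
\end{lemma}

\begin{proof}
Among the schedules of $\mathcal J'$ that are constant between endpoints and obey the caps, take one of least energy. Call its speed $\sigma'$, and let $y_j$ be the largest speed at a time when $\rho'_j>0$. By optimality, $\rho'_j$ equals its cap at every time of $I'_j$ with $\sigma'<y_j$. These times therefore have measure at most $|I'_j|/\kappa$.

Fix $y>0$ and let $V$ be the union of the $I'_j$ with $y_j\ge y$. A minimal subfamily with the same union covers each point at most twice. Hence $|V\cap\{\sigma'<y\}|\le2|V|/\kappa$. Put $g=\max_jy_j\one_{I_j}$. The set $\{g\ge y\}$ is covered by the $\lambda$-dilations of the components of $V$, so
\[
|\{g\ge y\}|\le\lambda|V|\le c\,|\{\sigma'\ge y\}|,\qquad c=\frac{\lambda}{1-2/\kappa}.
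\]
Thus $\|g\|\le c^{1/\alpha}\|\sigma'\|$. If $\sigma$ is the optimal speed for $\mathcal J$, H\"older's inequality gives
\[
\|\sigma'\|^\alpha=\sum_j\int\rho'_j\,\sigma'^{\alpha-1}\le\sum_jw_jy_j^{\alpha-1}\le\int\sigma g^{\alpha-1}\le\|\sigma\|\,c^{1-1/\alpha}\|\sigma'\|^{\alpha-1}.
\]
This is the first claim. The second follows by letting $\kappa\to\infty$.
\end{proof}

The next bound is the familiar guarantee for the average rate schedule~\cite{YDS}. We include a proof that covers all $\alpha>1$.

\begin{lemma}\label{lem:avr}
For $\mathcal J=(I_j,w_j)_j$, the function $A=\sum_j(w_j/|I_j|)\one_{I_j}$ satisfies $\|A\|=O(E(\mathcal J)^{1/\alpha})$.
\end{lemma}

\begin{proof}
Let $g(t)$ be the supremum of the averages of $A^{\alpha-1}$ over intervals containing $t$. By the Hardy--Littlewood maximal theorem~\cite{S}, the $L^{\alpha/(\alpha-1)}$ norm of $g$ is at most a constant times that of $A^{\alpha-1}$. For the optimal speed $\sigma$ we get
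\[
\|A\|^\alpha=\sum_j\frac{w_j}{|I_j|}\int_{I_j}A^{\alpha-1}\le\int\sigma g=O(\|\sigma\|\,\|A\|^{\alpha-1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_i$ be finitely many independent, bounded, nonnegative random variables. Put $\bar X=\sum_i\Ex X_i$, $Z=\sum_iX_i-\bar X$ and $R=\max_i|X_i-\Ex X_i|$. Then
\[
(\Ex|Z|^\alpha)^{1/\alpha}\le2\eps\bar X+O(1/\eps)\,(\Ex R^\alpha)^{1/\alpha}.
\]
\end{lemma}

\begin{proof}
Write $z=(\Ex|Z|^\alpha)^{1/\alpha}$ and $r=(\Ex R^\alpha)^{1/\alpha}$. The Marcinkiewicz--Zygmund inequality~\cite{CT} states that $z^\alpha\le c^\alpha\,\Ex\big(\sum_i(X_i-\Ex X_i)^2\big)^{\alpha/2}$, with $c$ depending only on $\alpha$. The sum of squares is at most $R\sum_i(X_i+\Ex X_i)\le R(|Z|+2\bar X)$. By the Cauchy--Schwarz inequality,
\[
z\le c\sqrt{r(z+2\bar X)}\le\frac\eps2(z+2\bar X)+\frac{c^2r}{2\eps},
\]
and the claim follows by rearranging.
\end{proof}

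\subsection{Bounded instances}\label{sec:bounded}

Until Section~\ref{sec:general} we are given rationals $0<d_-\le d_+$ and a number $U\ge2$ that bounds $n$, $w_{\max}/w_{\min}$ and $d_+/d_-$. We build a range that is accurate on $[d_-,d_+]^n$. Choose an even integer $G$ and then an integer $m\ge2$ with
\begin{equation}\label{eq:param}
G\ge8\eps^{-2\alpha-1},\qquad G^{1-1/\alpha}\ge\eps^{-4},\qquad\frac{32G}{\eps}\Big(\frac3m\Big)^{1/\alpha}\le\eps ,
\end{equation}
and put $D=G^m$ and $L=D^2/\eps^6$. These are constants.

\paragraph{Grids.}
Choose $i_0\in\{1,\dots,m\}$, put $\delta=d_-G^{-i_0}$, and let $h\ge1$ be the least integer with $\delta D^h\ge d_+$. Then choose $t_0\in\{0,\delta,\dots,(D^h-1)\delta\}$. We call $(i_0,t_0)$ a \emph{grid}. Since $D^h\le D^2U$, there are $O_\eps(U)$ grids.

The \emph{nodes} of level $i\in\{0,\dots,h\}$ are the intervals $t_0+\delta D^i[z,z+1)$ with $z\in\mathbb Z$. We keep the nodes of level $h$ that contain a release date, called \emph{roots}, and their descendants. They form at most $n$ complete $D$-ary trees of height $h$. Let $\mathrm{end}(u)$ be the right endpoint of the node $u$.

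\paragraph{Slots.}
The \emph{class} $\omega_j$ of job $j$ is $w_j$ rounded up to a number $w_{\min}(1+\eps)^i$ with $i$ an integer. A \emph{slot} is a triple $s=(u,k,\omega)$, where $u$ is a node other than a root, $k$ is an integer with $G/2\le k\le D/2$, and $\omega$ is a class. It \emph{belongs to} the parent $v$ of $u$. It is \emph{available} to the jobs with $r_j\in u$ and $\omega_j=\omega$, and it offers them the interval
\[
I_s=[\mathrm{end}(u),\ \mathrm{end}(u)+k|u|).
\]
An \emph{assignment} $\phi$ sends every job to an available slot; several jobs may share a slot. A job in $s$ is delivered at the right endpoint of $I_s$. This defines delays $\vec d^\phi$, all in $[d_-/D,\,Dd_+]$.

The interval $I_s$ may leave $v$, so we account for energy by a substitute task $(J_s,W_s)$. If $I_s\subseteq v$, the slot is \emph{regular}, and we put $J_s=I_s$ and $W_s=\omega$. Otherwise $J_s$ is the mirror image of $I_s$ in the center of $u$, and $W_s=\omega/\eps$. Since $k\le D/2$, in both cases
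\begin{equation}\label{eq:geom}
J_s\text{ is a union of $k$ consecutive children of $v$, is adjacent to $u$, and is disjoint from $u$.}
\end{equation}
Also $I_s\subseteq4J_s$ and $J_s\subseteq4I_s$. Let $E^*(\phi)$ be the least energy of the family that has a task $(J_{\phi(j)},W_{\phi(j)})$ for each job $j$.

\begin{lemma}\label{lem:model}
Every assignment satisfies $E(\vec d^\phi)\le(1+O(\eps))E^*(\phi)$. Conversely, for every $\vec d\in[d_-,d_+]^n$ there are a grid and an assignment with $\vec d^\phi\le\vec d$ and $E^*(\phi)\le(1+O(\eps))E(\vec d)$.
\end{lemma}

\begin{proof}
The jobs in regular slots can be run with energy $E^*(\phi)$. The others have $w_j\le\eps W_s$, so by Lemma~\ref{lem:cap} they can be run in their intervals $I_s$ with energy $(4\eps)^\alpha E^*(\phi)$. The first claim follows from (E1).

For the converse choose $i_0$ and then $t_0$ uniformly at random. For job $j$, let $u$ be the node containing $r_j$ with $G|u|\le d_j<GD|u|$. It exists and has a parent $v$, because $G\delta\le d_j\le\delta D^h$. Put
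\[
k_0=\lfloor(r_j+d_j-\mathrm{end}(u))/|u|\rfloor ,
\]
so that $G-1\le k_0<GD$. Assign $j$ to $s=(u,\min\{k_0,D/2\},\omega_j)$. This does not increase its delay.

Call $j$ \emph{bad} if $k_0>D/2$ or $s$ is not regular. Let $y=d_j/|v|$, so $y\ge k_0/D$. Given $i_0$, the position of $u$ among the children of $v$ is uniform. Hence $j$ is bad with probability at most $\min\{1,2y\}$. Moreover, $\lfloor\log_Gy\rfloor$ is uniform on $\{1-m,\dots,0\}$ as $i_0$ varies. So $j$ is bad with probability at most $(2+2\sum_{i\ge1}G^{-i})/m\le3/m$. By (E3) we can fix a grid in which the bad jobs, with their original windows and workloads, have energy at most $3E(\vec d)/m$.

The original window of $j$ lies in $[\mathrm{end}(u)-|u|,\ \mathrm{end}(u)+(k_0+1)|u|)$. If $j$ is not bad, this interval lies in $(1+4/G)J_s$, and $W_s\le(1+\eps)w_j$. If $j$ is bad, it lies in $4GI_s\subseteq16GJ_s$, and $W_s\le2w_j/\eps$. Lemma~\ref{lem:cap} and (E1) give
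\[
E^*(\phi)^{1/\alpha}\le\Big((1+\eps)\Big(1+\frac4G\Big)+\frac{32G}\eps\Big(\frac3m\Big)^{1/\alpha}\Big)E(\vec d)^{1/\alpha},
\]
and we conclude by~\eqref{eq:param}.
\end{proof}

\subsection{The linear program}

Fix a grid. For an assignment, let $N_s$ be the number of jobs in slot $s$. A node $u$ \emph{absorbs} a job if the job's slot belongs to $u$ or to a descendant of $u$. The substitute window of such a job lies inside $u$. Let $K_{u,\omega}$ be the number of jobs of class $\omega$ absorbed by $u$. Put
\[
\sigma_{\min}=\frac{w_{\min}}{\delta D^h},\qquad\sigma_{\max}=\frac{4nw_{\max}}{\eps\delta}.
\]
The ratio of these two speeds is $O_\eps(U^3)$.

\paragraph{Labels and histories.}
A \emph{label} of an internal node $v$ contains a \emph{threshold} $\mu_v$, which is $0$ or a power of two in $[\sigma_{\min},\sigma_{\max}]$. A class $\omega$, and every slot of this class belonging to $v$, is called
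\[
\text{\emph{light} if }\frac{\omega}{|v|}\le\frac{\mu_v}L,\qquad
\text{\emph{heavy} if }\frac{\mu_v}L<\frac{\omega}{|v|}\le\mu_v,\qquad
\text{\emph{forbidden} if }\frac{\omega}{|v|}>\mu_v .
\]
The label also contains an integer $\nu_s\in\{0,\dots,L\}$ for every heavy slot $s$ of $v$, and a bit $\beta_{u,\omega}$ for every child $u$ of $v$ and every heavy class $\omega$. A heavy slot with $\nu_s<L$ is \emph{exact}.

A \emph{history} at $v$ is a sequence of labels for the nodes from the root to $v$ in which the thresholds are nondecreasing. There are $O_\eps(\log U)$ thresholds and levels, hence $2^{O_\eps(\log U)}$ nondecreasing sequences of thresholds. At most $1+\log_{1+\eps}L$ classes are heavy at a node, so each threshold extends to $O_\eps(1)$ labels. The number of histories is therefore $U^{O_\eps(1)}$.

\paragraph{Unknowns.}
Each history $H$ has a weight $z_H\ge0$. The weights at each root sum to one. For a history $H$ at $v$ and each internal child $u$ of $v$, the weights of the extensions of $H$ to $u$ sum to $z_H$.

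These weights define a random labeling. Each root draws its label according to $z$. If $v$ has history $H$, each internal child independently draws an extension $H'$ with probability $z_{H'}/z_H$. Let $H_v$ be the random history at $v$. For a time $t$ in a root, let $H_t$ and $\mu(t)$ be the history and the threshold of the lowest internal node containing $t$. All functions of time vanish outside the roots. There are two more kinds of unknowns.
\begin{itemize}
\item For each job $j$, a probability distribution $(x_{j,s})_s$ on its available slots, which is a function of $H_{r_j}$. We put $x_{j,s}=0$ for the other slots.
\item For each slot $s$, a rate $\rho_s(t)\ge0$ supported in $J_s$, which is a function of $H_t$ and of the leaf containing $t$.
\end{itemize}
For a slot $s$ of $v$ and a child $u$ of $v$, define
\[
\bar N_s=\sum_j\Ex[x_{j,s}\mid H_v],\qquad
\bar K_{u,\omega}=\sum_{j:\,\omega_j=\omega}\ \sum_{s'\preceq u}\Ex[x_{j,s'}\mid H_v],\qquad
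\bar S(t)=\sum_s\rho_s(t),
\]
where $s'\preceq u$ means that $s'$ belongs to $u$ or to a descendant of $u$.

\paragraph{Constraints.}
With probability one we require $\bar S\le\sigma_{\max}$ and, for every internal node $v$, slot $s$ of $v$ and child $u$ of $v$,
\begin{align}
&\bar N_s=0&&\text{if $s$ is forbidden,}\label{lp:forb}\\
&\bar N_s=\nu_s\text{ when }\nu_s<L,\quad\bar N_s\ge L\text{ when }\nu_s=L&&\text{if $s$ is heavy,}\label{lp:count}\\
&\bar K_{u,\omega}=0\text{ when }\beta_{u,\omega}=0,\quad\bar K_{u,\omega}\ge1\text{ when }\beta_{u,\omega}=1&&\text{if $\omega$ is heavy at $v$,}\label{lp:bit}\\
&\Ex\Big[\int\rho_s\ \Big|\ H_v\Big]=W_s\bar N_s.\label{lp:work}
\end{align}

\paragraph{Objective.}
Let $\Phi$ be a convex piecewise linear function with rational coefficients such that $\Phi(0)=0$, $\Phi(y)\ge y^\alpha$ on $[0,\sigma_{\max}]$, and $\Phi(y)\le(1+\eps)y^\alpha$ on $[\sigma_{\min},\sigma_{\max}]$. We obtain one with $O_\eps(\log U)$ pieces by interpolating $y^\alpha$ at $0$ and along a geometric sequence of rationals whose $\alpha$-th powers are rational. The nominal energy of a feasible solution is
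\[
\hE=\Ex\int\big(\Phi(\bar S(t))+\eps\,\Phi(\mu(t))\big)\,dt .
\]
We minimize $\hE+\sum_{j,s}f_j(d_{j,s})\,\Ex x_{j,s}$, where $d_{j,s}$ is the delay of job $j$ in the available slot $s$.

\begin{lemma}\label{lem:lp}
This minimization is a linear program with $U^{O_\eps(1)}$ variables and constraints, and its feasible set does not depend on $\vec f$. For every assignment $\phi$ there is a feasible solution with $x_{j,\phi(j)}=1$ for all $j$ and $\hE\le(1+O(\eps))E^*(\phi)$.
\end{lemma}

\begin{proof}
Take as variables $z_H$ and the products $z_Hx_{j,s}(H)$ and $z_H\rho_s(t,H)$. Multiply each constraint by the weight of the history to which it refers. It becomes linear, because, for example,
\[
z_H\,\Ex[x_{j,s}\mid H_v=H]=\sum_{H'}z_{H'}x_{j,s}(H'),
\]
where $H'$ runs over the values of $H_{r_j}$ that extend $H$. The constraints $\sum_sx_{j,s}=1$ and $\bar S\le\sigma_{\max}$ force the products to vanish when $z_H=0$. Finally, $z_H\Phi(\bar S(t,H))$ is a maximum of linear forms in the variables, and it is represented by one auxiliary variable.

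Given $\phi$, use the following deterministic labels. Let $\mu_v$ be the largest value of $\omega_j/|v'|$ over the jobs $j$ whose slot belongs to a node $v'\supseteq v$, rounded up to a power of two. Let it be $0$ if there is no such job. Put $\nu_s=\min\{N_s,L\}$ and $\beta_{u,\omega}=\min\{K_{u,\omega},1\}$. Let $\rho_s$ be the total rate of the jobs of $s$ in an optimal schedule of the substitute tasks that is constant on leaves. All constraints hold, and every positive speed lies in $[\sigma_{\min},\sigma_{\max}]$. Hence $\int\Phi(\bar S)\le(1+\eps)E^*(\phi)$. If $\phi(j)$ belongs to $v_j$, then by (E2)
\[
\int\mu^\alpha\le2^\alpha\sum_j\omega_j^\alpha|v_j|^{1-\alpha}\le2^\alpha\sum_jW_{\phi(j)}^\alpha|J_{\phi(j)}|^{1-\alpha}\le2^\alpha E^*(\phi).
\]
The bound on $\hE$ follows.
\end{proof}

\subsection{Rounding}

Fix a feasible solution. First sample all the labels. Then process the nodes $u$ other than roots from the leaves upward, as follows.

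Let $v$ be the parent of $u$. The \emph{survivors} of $u$ are the jobs with $r_j\in u$ that are still unassigned. For every job with $r_j\in u$ and every slot $s=(u,k,\omega)$ put
\[
\pi_j=1-\sum_{s'\preceq u}\Ex[x_{j,s'}\mid H_v],\qquad
q_{j,s}=\frac{\Ex[x_{j,s}\mid H_v]}{\pi_j},\qquad
Q_s=\sum_{j\text{ survivor}}q_{j,s},
\]
with $q_{j,s}=0$ if $\pi_j=0$. Note that $\sum_sq_{j,s}\le1$. For each heavy class $\omega$, split the exact slots $(u,k,\omega)$ into two \emph{bundles}: those with $Q_s\ge\nu_s$ and those with $Q_s<\nu_s$. Using fresh coins, assign some of the survivors to slots $(u,k,\omega)$ in such a way that
\begin{itemize}
\item each survivor $j$ goes to $s$ with probability $q_{j,s}$,
\item $N_s\in\{\lfloor Q_s\rfloor,\lceil Q_s\rceil\}$ for each slot, and
\item over each bundle, $\sum N_s$ is the floor or the ceiling of $\sum Q_s$.
\end{itemize}
This is possible in polynomial time. The numbers $q_{j,s}$ define a flow from a source through the survivors, the slots and the bundles to a sink, where slots outside the bundles lead directly to the sink. Bound the flow on each arc by its floor and its ceiling. The resulting polytope is integral, so we can write the flow as a convex combination of integral flows and sample one.

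The procedure has the following independence property. Let $\mathcal X_u$ consist of the labels in the subtree of $u$ and the decisions made while processing $u$ and its descendants. It is generated from the history at the parent of $u$ and from coins used nowhere else. Say that $u$ \emph{hangs off} a time $t$ if the parent of $u$ contains $t$ and $u$ does not. Then:
\begin{itemize}
\item[(I)] Given $H_t$, the $\mathcal X_u$ for the nodes $u$ hanging off $t$ are independent, and each has the law that it has given only the history at its parent.
\end{itemize}
By~\eqref{eq:geom}, if $t\in J_s$ for $s=(u,k,\omega)$, then $u$ hangs off $t$.

\begin{lemma}\label{lem:marg}
For every slot $s$ of a node $v$, job $j$ goes to $s$ with probability $\Ex[x_{j,s}\mid H_v]$ given $H_v$. In particular, every job is assigned with probability one, $\Ex[N_s\mid H_v]=\bar N_s$, and $\Ex[K_{u,\omega}\mid H_v]=\bar K_{u,\omega}$ for every child $u$ of $v$.
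\end{lemma}

\begin{proof}
We use induction on the level of $v$. Let $s=(u,k,\omega)$ be available to $j$. The claim holds for the slots $s'\preceq u$, and the histories at their nodes determine $H_v$. So given $H_v$, the job goes to such a slot $s'$ with probability $\Ex[x_{j,s'}\mid H_v]$, and it is a survivor of $u$ with probability $\pi_j$. As $q_{j,s}$ depends only on $H_v$, the job goes to $s$ with probability $\pi_jq_{j,s}=\Ex[x_{j,s}\mid H_v]$.
\end{proof}

The next lemma charges the error in the slots at $u$ to the work absorbed by $u$.

\begin{lemma}\label{lem:disc}
With probability one there are numbers $e_s\ge0$ such that, for all $s$, $u$ and $\omega$,
\[
|N_s-\bar N_s|\le e_s+\frac{\bar N_s}L+\one[s\text{ is light}],\qquad
\sum_ke_{(u,k,\omega)}\le K_{u,\omega}+3\bar K_{u,\omega}.
\]
\end{lemma}

\begin{proof}
Fix $u$ and $\omega$, and let $s$ run over the slots $(u,k,\omega)$. For a job of class $\omega$ released in $u$, let $\chi_j$ be $1$ if $u$ absorbs it and $0$ otherwise. Then $Q_s-\bar N_s=\sum_jq_{j,s}\big((1-\pi_j)-\chi_j\big)$, whence
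\begin{equation}\label{eq:Q}
\sum_s|Q_s-\bar N_s|\le\sum_j\big(\chi_j+1-\pi_j\big)=K_{u,\omega}+\bar K_{u,\omega}.
\end{equation}
Put $e_s=|N_s-\bar N_s|$ for exact slots and $e_s=|Q_s-\bar N_s|$ for the others. The first inequality is trivial for exact slots. For forbidden slots $N_s=\bar N_s=0$ by~\eqref{lp:forb}. For the remaining slots it follows from $|N_s-Q_s|\le1$ and~\eqref{lp:count}.

If $\omega$ is not heavy, the second inequality follows from~\eqref{eq:Q}. Let $\omega$ be heavy. If $\beta_{u,\omega}=0$, then $\bar K_{u,\omega}=0$ by~\eqref{lp:bit}, and so $K_{u,\omega}=0$. Then $Q_s=\bar N_s$ for all $s$. For an exact slot this is an integer, so all $e_s$ vanish.

Suppose that $\beta_{u,\omega}=1$. For an exact slot $\bar N_s=\nu_s$ is an integer, so rounding $Q_s$ does not take it past $\bar N_s$. Within a bundle the differences $N_s-\bar N_s$ and $Q_s-\bar N_s$ are thus all nonnegative or all nonpositive. Over a bundle we get $\sum|N_s-\bar N_s|\le\sum|Q_s-\bar N_s|+1$. The two bundles add at most $2\le2\bar K_{u,\omega}$ to~\eqref{eq:Q}.
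\end{proof}

\subsection{Energy of the rounded assignment}

Let $\phi$ be the random assignment just produced. For a random function $X$ of time, write $\|X\|_*=(\Ex\int|X|^\alpha)^{1/\alpha}$. Define
\[
\cE=(\Ex\,E^*(\phi))^{1/\alpha},\qquad\hcE=\hE^{1/\alpha},\qquad a_s=\frac{W_s}{|J_s|},\qquad\bar A(t)=\sum_{s:\,t\in J_s}a_s\bar N_s .
\]
By the definition of $\hE$, we have $\|\bar S\|_*\le\hcE$ and $\|\mu\|_*\le\hcE/\eps$. Our aim is to show $\cE\le(1+O(\eps))\hcE$.

We need the rates to be spread over their windows. This condition is not linear in the variables of the program, but it can be arranged afterwards. The rounding does not use the rates, so we are free to change them.

\begin{lemma}\label{lem:unfold}
We have $\|\bar A\|_*=O(\hcE)$. Moreover, the rates can be replaced by rates of the same form that satisfy~\eqref{lp:work}, $\rho_s\le a_s\bar N_s/\eps$, and $\|\bar S\|_*\le(1+O(\eps))\hcE$.
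\end{lemma}

\begin{proof}
We lay out all histories on a new time line. Give each pair $(v,H)$ of a root and a history at it an interval of length $z_H|v|$, disjoint from the others. Recursively, cut the interval of $(v,H)$ into $D$ equal parts, one for each child $u$, from left to right. If $u$ is internal, cut its part into intervals of length $z_{H'}|u|$, one for each extension $H'$ of $H$ to $u$. In the end each pair of a leaf and a history $H$ at its parent has an interval of length $z_H\delta$.

For a slot $s$ of $v$ and a history $H$ at $v$, the parts of $(v,H)$ for the children in $J_s$ form an interval of length $z_H|J_s|$. Make it the window of a task with work $z_HW_s\bar N_s(H)$, omitting tasks without work. The ratio of work to length is $a_s\bar N_s(H)$. Rates satisfying~\eqref{lp:work} are exactly the schedules of these tasks that are constant on the leaf intervals, and the energy of such a schedule is $\|\bar S\|_*^\alpha$. Now apply Lemma~\ref{lem:avr}, and Lemma~\ref{lem:cap} with $\lambda=1$ and $\kappa=1/\eps$.
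\end{proof}

From now on $\rho_s$ and $\bar S$ denote the new rates. Next we bound the largest error that a single node causes at time $t$,
\[
\Delta(t)=\max_u\sum_{s=(u,k,\omega):\ t\in J_s}a_s|N_s-\bar N_s| .
\]

\begin{lemma}\label{lem:max}
$\|\Delta\|_*=O(\eps^3)(\cE+\hcE)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the optimal speed for the substitute tasks of $\phi$, so $\|\sigma\|_*=\cE$. Put
\[
R(t)=\max_{s=(u,k,\omega):\ t\in J_s}\frac1{|J_s|}\int_u\sigma ,
\]
with $R(t)=0$ if there is no such slot. We first bound $R$ for a fixed outcome, using that $J_s$ is much longer than $u$.

Given $y>0$, call a node $u$ \emph{dense} if $\int_u\sigma>yG|u|/2$. Suppose that $R(t)>y$, as witnessed by $s=(u,k,\omega)$. Then $u$ is dense, and it lies in a maximal dense node $u'$. By~\eqref{eq:geom}, the distance from $t$ to $u'$ is at most $|J_s|<y^{-1}\int_{u'}\sigma$. Also $|u'|\le y^{-1}\int_{u'}\sigma$. The maximal dense nodes are disjoint, and on each of them at least half of the integral of $\sigma$ comes from times with $\sigma>yG/4$. Therefore
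\[
|\{R>y\}|\le\frac3y\sum_{u'}\int_{u'}\sigma\le\frac6y\int\sigma\,\one[\sigma>yG/4].
\]
Multiplying by $\alpha y^{\alpha-1}$ and integrating over $y$ gives $\|R\|^\alpha\le\frac{6\alpha}{\alpha-1}(4/G)^{\alpha-1}\|\sigma\|^\alpha$. By~\eqref{eq:param}, $\|R\|_*=O(\eps^4)\cE$.

Now fix $t$ and a node $u$, with parent $v$, for which the sum in $\Delta(t)$ is not empty. Let $J$ be the shortest window in this sum. Every slot $(u,k,\omega)$ in the sum has $a_s\le\omega/(\eps|J|)$. The absorbed jobs run inside $u$, so
\[
\sum_\omega\omega K_{u,\omega}\le\int_u\sigma\le|J|\,R(t).
\]
Taking expectations given $H_t$, and using (I) and Lemma~\ref{lem:marg}, we get $\sum_\omega\omega\bar K_{u,\omega}\le|J|\,\Ex[R(t)\mid H_t]$.

For the light slots, note that $a_s\le D\omega/(\eps|v|)$ and that there are at most $D$ values of $k$. The numbers $\omega/|v|$ of the light classes sum to at most $2\mu_v/(\eps L)$, and $\mu_v\le\mu(t)$. So the light slots have $\sum a_s\le2D^2\mu(t)/(\eps^2L)=2\eps^4\mu(t)$. Lemma~\ref{lem:disc} now gives
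\[
\Delta(t)\le\frac{R(t)+3\,\Ex[R(t)\mid H_t]}{\eps}+\frac{\bar A(t)}L+2\eps^4\mu(t).
\]
By Jensen's inequality, the conditional expectation has norm at most $\|R\|_*$. The claim follows from the bounds on $\|R\|_*$, $\|\bar A\|_*$ and $\|\mu\|_*$.
\end{proof}

\begin{lemma}\label{lem:energy}
$\Ex\,E^*(\phi)\le(1+O(\eps))\hE$.
\end{lemma}

\begin{proof}
We exhibit a schedule. For a slot $s$ of $v$ and $t\in J_s$, put $\theta_s(t)=\rho_s(t)/\bar N_s$, or $\theta_s(t)=a_s$ if $\bar N_s=0$. Then $\theta_s(t)$ is determined by $H_t$, it is at most $a_s/\eps$, and $\Ex[\int_{J_s}\theta_s\mid H_v]=W_s$. The relative shortfall is
\[
\psi_s=\max\Big\{0,\ 1-\frac1{W_s}\int_{J_s}\theta_s\Big\}\in[0,1].
\]
Run each substitute task of $s$ at rate $\theta_s+\psi_sa_s$ on $J_s$. It receives at least $W_s$ units of work. With sums over the slots that have $t\in J_s$, define
\[
S(t)=\sum_sN_s\theta_s(t),\qquad Y(t)=\sum_sN_s\psi_sa_s,\qquad A(t)=\sum_sN_sa_s .
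\]
The speed of the schedule is $S+Y$, so $\cE\le\|S\|_*+\|Y\|_*$.

\emph{The term $S$.} Condition on $H_t$ and group the terms of $S(t)$ by the node $u$ in $s=(u,k,\omega)$. By (I) the groups are independent, and their means add up to $\bar S(t)$. Each differs from its mean by at most $\Delta(t)/\eps$. The same holds for $A(t)$, with total mean $\bar A(t)$. Apply Lemma~\ref{lem:conc} conditionally and then take norms. With Lemmas~\ref{lem:unfold} and~\ref{lem:max} this gives
\begin{equation}\label{eq:dev}
\|S-\bar S\|_*+\|A-\bar A\|_*\le2\eps\big(\|\bar S\|_*+\|\bar A\|_*\big)+O(\eps^{-2})\|\Delta\|_*=O(\eps)(\cE+\hcE).
\end{equation}

\emph{The term $Y$.} Let $s=(u,k,\omega)$ be a slot of $v$ with $t\in J_s$. For each of the $k$ children $u'$ of $v$ that make up $J_s$, put
\[
V_{u'}=\frac1{W_s}\int_{u'}\theta_s,\qquad\bar V_{u'}=\Ex[V_{u'}\mid H_v].
\]
Then $0\le V_{u'}\le1/(\eps k)$ and $\sum_{u'}\bar V_{u'}=1$. If $u_0$ is the child containing $t$, then
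\[
\psi_s\le\bar V_{u_0}+\Big|\sum_{u'\ne u_0}(V_{u'}-\bar V_{u'})\Big| .
\]
The nodes $u'\ne u_0$ hang off $t$ and differ from $u$. So given $H_t$, the right side is independent of $N_s$, and the sum in it has mean zero and variance at most $\sum_{u'}\bar V_{u'}/(\eps k)=1/(\eps k)$. The right side thus has conditional mean at most $(\eps k)^{-1}+(\eps k)^{-1/2}\le\eps^\alpha$, by $k\ge G/2$ and~\eqref{eq:param}. Summing over the slots,
\[
\Ex[Y(t)\mid H_t]\le\eps^\alpha\bar A(t).
\]
Since $Y\le A$, we have $Y\le\min\{Y,\bar A\}+|A-\bar A|$. Moreover
\[
\Ex\big[\min\{Y(t),\bar A(t)\}^\alpha\mid H_t\big]\le\bar A(t)^{\alpha-1}\,\Ex[Y(t)\mid H_t]\le\eps^\alpha\bar A(t)^\alpha .
\]
Hence $\|Y\|_*\le\eps\|\bar A\|_*+\|A-\bar A\|_*$.

Together with~\eqref{eq:dev} and Lemma~\ref{lem:unfold}, we obtain $\cE\le(1+O(\eps))\hcE+O(\eps)\cE$. There are finitely many assignments, so $\cE$ is finite, and the last term can be moved to the left.
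\end{proof}

We can now define the range of a bounded instance. It has one plan for each grid and each feasible solution, with delays $\vec d^\phi$ and nominal energy $\hE$. Property (R1) follows from Lemmas~\ref{lem:model} and~\ref{lem:energy}. Property (R2) on $[d_-,d_+]^n$ follows from Lemmas~\ref{lem:model}, \ref{lem:lp} and~\ref{lem:marg}. By Lemma~\ref{lem:marg}, the objective of the linear program is exactly $\val_{\vec f}$. So Problem~B is solved by one linear program per grid, in time $U^{O_\eps(1)}$ times a polynomial in the input length.

\subsection{General instances}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $M$ be the least integer that is at least $nD^2/\eps^2$ and for which $\tau=M^{\alpha/(\alpha-1)}$ is an integer. Then $M=O_\eps(n)$ and $\tau\ge M$. Put $\Lambda=\lceil\eps^{1-\alpha}\rceil$.

For $\vec d\in[1/T,T]^n$, facts (E1) and (E2) give $w_{\max}/T\le E(\vec d)^{1/\alpha}\le nTw_{\max}$. A \emph{guess} consists of a number $B=2^iw_{\max}/T$, with $i$ an integer between $0$ and $\lceil\log_2(nT^2)\rceil$, and a residue $o$ modulo $\Lambda/\eps$. There are polynomially many guesses.

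Given a guess, job $j$ lies in \emph{band} $c\in\mathbb Z$ if $M^c\le w_j/B<M^{c+1}$. For each integer $i\equiv o\pmod{\Lambda/\eps}$, the bands $2i$ and $2i+1$ form a \emph{buffer group}. The bands between two consecutive buffer groups form a \emph{main group}. We treat a nonempty group with bands $c_1,\dots,c_2$ as a bounded instance, with $d_-=\tau^{c_1}$, $d_+=\tau^{c_2+2}$ and $U=\tau^{2\Lambda/\eps}$. This $U$ is polynomial in $n$.

A plan of the whole instance consists of a guess and a plan $P_g$ for each nonempty group $g$, sampled independently. Its nominal energy is
\[
\hE=\sum_{g\text{ main}}\hE(P_g)+\Lambda\sum_{g\text{ buffer}}\hE(P_g).
\]
This range depends only on public data. For a fixed guess, Problem~B splits over the groups, with $f_j/\Lambda$ in place of $f_j$ in the buffer groups. So it is solved exactly in polynomial time, and the linear programs provide the nominal energy and the distribution of each delay.

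\emph{Property (R1).} Fix the sampled delays, and let $E_g$ be the least energy of group $g$ alone. Consider the groups of one kind, main or buffer. Any two of them are separated by at least two bands, and the delays of each lie in its interval $[d_-/D,Dd_+]$. So for every job $j$, the windows of all jobs in lower groups of its kind have total length at most $(nD^2/\tau)d_j\le\eps^2d_j$.

Schedule each group by Lemma~\ref{lem:cap} with $\lambda=1$ and $\kappa=1/\eps$. Set the rate of each job $j$ to zero on the windows of the lower groups of its kind. This removes at most $\eps w_j$ of its work, which we restore by scaling its rate by at most $1/(1-\eps)$. The groups of this kind now run at disjoint times, with total energy at most $(1+O(\eps))\sum_gE_g$. We add the schedules of the two kinds, using the convexity bound $(x+y)^\alpha\le(1-\eps)^{1-\alpha}x^\alpha+\eps^{1-\alpha}y^\alpha$. The resulting energy is at most
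\[
(1+O(\eps))\Big(\sum_{g\text{ main}}E_g+\Lambda\sum_{g\text{ buffer}}E_g\Big).
\]
Now take expectations and apply (R1) in each group.

\emph{Property (R2).} Given $\vec d\in[1/T,T]^n$, choose $B$ with $E(\vec d)^{1/\alpha}\le B\le2E(\vec d)^{1/\alpha}$. A job in band $c$ has $w_jd_j^{1/\alpha-1}\le B$ by (E2), so $d_j\ge\tau^c$. Put $d'_j=\min\{d_j,\tau^{c+2}\}$. A job whose delay was lowered needs energy at most $(B/M)^\alpha$ on its own. By (E1),
\[
E(\vec d')^{1/\alpha}\le E(\vec d)^{1/\alpha}+nB/M\le(1+2\eps)E(\vec d)^{1/\alpha}.
\]
By (E3) we can choose $o$ so that the buffer jobs have energy at most $\eps E(\vec d')/\Lambda$ under $\vec d'$. By (E2), the energies $E_g$ of the groups under $\vec d'$ then satisfy
\[
\sum_{g\text{ main}}E_g+\Lambda\sum_{g\text{ buffer}}E_g\le(1+\eps)E(\vec d').
\]
The delays $d'_j$ of each group lie in its interval $[d_-,d_+]$. Applying (R2) in each group gives the required plan.
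\end{proof}

\begin{corollary}\label{cor:ptas}
For fixed rational $\alpha>1$ and fixed $\eps>0$, a randomized polynomial time algorithm finds a schedule of expected social cost at most $(1+\eps)\OPT$. For weighted flow time plus energy, where $f_j(d)=p_jd$ with rational $p_j>0$, this holds against the optimum over all schedules.
\end{corollary}

\begin{proof}
Let $P$ solve Problem~B. By (R1), its expected social cost is at most $(1+O(\eps))\val_{\vec f}(P)$. By (R2) and the monotonicity of the $f_j$, we have $\val_{\vec f}(P)\le(1+O(\eps))\OPT$. Rescale $\eps$.

For linear costs, let $c_0$ be an integer of polynomial length that bounds the social cost of the delays $(1,\dots,1)$. Every schedule of cost at most $c_0$ has $d_j\le c_0/p_j$ and $d_j^{\alpha-1}\ge w_j^\alpha/c_0$. So we can compute a $T$ of polynomial length that loses nothing.
\end{proof}

For general delay costs the dependence on $\eps$ is unlikely to be polynomial. The reduction is in the spirit of the one of H\"ohn and Jacobs for fixed speed~\cite{HJ}.

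\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm for Problem~A has expected cost at most $(1+\eps)\OPT$ and running time polynomial in the input length and $1/\eps$. This holds even for a common release date and explicitly given step functions $f_j$.
\end{theorem}

\begin{proof}
Take an instance of \textsc{3-Partition} in unary: $3g$ integers strictly between $B/4$ and $B/2$ with sum $gB$. Divide them by $B$ to get the workloads, and release all jobs at time $0$. Let $q$ be the denominator of $\alpha$. Cut time into consecutive periods, closed on the right, where period $k\le g$ has length $k^q$ and period $g+1$ is unbounded. Let $T$ be the end of period $g$. Put $c_k=k^{q(1-\alpha)}$ for $k\le g$ and $c_{g+1}=0$, and let $f_j=\alpha w_j(1-c_k)$ on period $k$.

In any schedule, let $X_k$ be the work executed in period $k$, and $Y_k$ the workload of the jobs delivered in it. The energy is at least $\sum_{k\le g}c_kX_k^\alpha$ and the delay cost is $\alpha g-\alpha\sum_{k\le g}c_kY_k$. With $V_0=\alpha g-(\alpha-1)\sum_{k\le g}c_k$, the social cost is therefore at least
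\[
V_0+\sum_{k\le g}c_k\big(X_k^\alpha-\alpha X_k+\alpha-1\big)+\alpha\sum_{k\le g}(c_k-c_{k+1})\sum_{i\le k}(X_i-Y_i).
\]
Every term of the two outer sums is nonnegative. A valid partition gives $X_k=Y_k=1$ and cost $V_0$.

If the $Y_k$ with $k\le g$ are not all $1$, then $|\sum_{i\le k}Y_i-k|\ge1/B$ for some $k\le g$. So either $\sum_{i\le k}(X_i-Y_i)\ge1/(2B)$, or $|X_i-1|\ge1/(2gB)$ for some $i\le k$. In both cases the cost exceeds $V_0$ by at least some $\gamma=(gB)^{-O(1)}$. Run the algorithm with $\eps=\gamma/(2V_0)$. If a partition exists, then by Markov's inequality the delivery periods reveal one with probability at least $1/2$.
\end{proof}

\section{Mechanism design problem}

The mechanism works as follows. Given the announcements $\vec{\hat f}$, it finds a plan $P^*$ minimizing $\val_{\vec{\hat f}}$ over the range of Theorem~\ref{thm:range}. It samples the delays of $P^*$ and runs a schedule of least energy for them. Write $(0,\vec{\hat f}_{-j})$ for the announcements with $\hat f_j$ replaced by zero. Player $j$ pays the Vickrey--Clarke--Groves charge
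\[
b_j=\val_{(0,\vec{\hat f}_{-j})}(P^*)-\min_P\val_{(0,\vec{\hat f}_{-j})}(P)\ \ge\ 0 .
\]

\subsection{Truthfulness}

We come to the main result.

\begin{theorem}\label{thm:mech}
Fix a rational $\alpha>1$ and $\eps>0$. For public release dates and workloads and arbitrary private nondecreasing delay costs, there is a randomized polynomial time mechanism with nonnegative cost shares that is truthful in expectation and $(1+\eps)$-efficient.
\end{theorem}

\begin{proof}
The mechanism above solves Problem~B $n+1$ times, and its efficiency was shown in Corollary~\ref{cor:ptas}. The expected penalty of player $j$ is
\[
\Ex f_j(d_j^{P^*})+b_j=\val_{(f_j,\vec{\hat f}_{-j})}(P^*)-\min_P\val_{(0,\vec{\hat f}_{-j})}(P).
\]
Neither the range nor the last term depends on $\hat f_j$. Announcing $f_j$ makes $P^*$ a minimizer of the first term over the whole range.
\end{proof}

Randomization can be traded for running time.

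\begin{theorem}\label{thm:det}
In the same setting there is a deterministic, truthful and $(1+\eps)$-efficient mechanism whose running time is $n^{O_\eps(\log n)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
It suffices to give, for bounded instances, an accurate range of deterministic assignments on which Problem~B can be solved with $U^{O_\eps(\log U)}$ operations. The proofs of Theorems~\ref{thm:range} and~\ref{thm:mech} then apply unchanged.

Fix a grid and put $\xi=\eps\delta\sigma_{\min}\le\eps w_{\min}$. Round every $W_s$ up to a multiple of $\xi$. A plan consists of the grid, an assignment, and a schedule of the rounded substitute tasks that is constant on leaves. We require that, for each pair $(u,k)$, the total work done in each leaf for the slots $(u,k,\omega)$ is a multiple of $\xi$. The speed $\sigma$ is at most $\sigma_{\max}$, and the nominal energy is $\int\Phi(\sigma)$.

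Property (R1) follows from Lemma~\ref{lem:model}. For (R2), take the assignment from that lemma and an optimal schedule of its rounded tasks. Each leaf receives either no work or at least $\delta\sigma_{\min}=\xi/\eps$. By integrality of flows, the work can be redistributed in multiples of $\xi$ so that the total of each leaf is at most its old total rounded up. Speeds grow by a factor at most $1+\eps$, which gives (R2).

We solve Problem~B by dynamic programming. A state at a node $v$ lists two amounts for each pair $(u,k)$ whose slots belong to a proper ancestor of $v$. One is the work assigned to this pair by jobs released in $v$, and the other is the work executed for it during $v$. There are at most $hD^2$ such pairs, and each amount takes $U^{O_\eps(1)}$ values. For each state we store the least value of $\int_v\Phi(\sigma)+\sum_{j:\,r_j\in v}f_j(d_j)$, subject to assigned and executed work being equal for all pairs belonging to $v$ or its descendants. At a leaf, the executed amounts determine the speed and must vanish for pairs whose window misses the leaf; the assigned amounts are handled by adding the jobs one at a time. At an internal node we try all combinations of states of its $D$ children.
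\end{proof}

\subsection{Efficiency and overcharging}

The charges above need not add up to the energy. To balance them we set aside one random player, following~\cite{GL,F}. That player may have a very urgent job and cannot be ignored, so we reserve a small share of the machine for it.

\begin{theorem}\label{thm:bb}
In the setting of Theorem~\ref{thm:mech} with $n\ge2$, there is a randomized polynomial time mechanism that is truthful in expectation, exactly budget-balanced and $(1+\eps+O(n^{-1/\alpha}))$-efficient. Its cost shares may be negative.
\end{theorem}

\begin{proof}
Assume $\eps\le1$ and put $\eta=1/\lceil n^{1/\alpha}\rceil\le1/2$. Choose a player $i$ uniformly at random. Run the mechanism of Theorem~\ref{thm:mech} once on $i$ alone and once on the other players. This gives delays, charges $b_j$, and two schedules with speeds $\sigma_1$ and $\sigma_2$.

Cut time at all window endpoints and all breakpoints of the two schedules. In the first fraction $\eta$ of each piece, do the work that the first schedule does in this piece. In the remainder, do the work of the second. All delays are respected, and the energy is exactly $E_1+E_2$, where
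\[
E_1=\eta^{1-\alpha}\|\sigma_1\|^\alpha,\qquad E_2=(1-\eta)^{1-\alpha}\|\sigma_2\|^\alpha .
\]
Each side takes over the deficit or surplus of the other. The final shares are
\[
b'_i=b_i+\Big(E_2-\sum_{j\ne i}b_j\Big),\qquad b'_j=b_j+\frac{E_1-b_i}{n-1}\quad(j\ne i).
\]
They sum to $E_1+E_2$. The term added to a player's charge comes from the run in which that player takes no part, so truthfulness in expectation is preserved.

Let $\OPT_i$ be the optimum for player $i$ alone. By (E2), $\sum_i\OPT_i\le\OPT$, and the optimum without $i$ is at most $\OPT$. The expected social cost is thus at most
\[
(1+\eps)\Big((1-\eta)^{1-\alpha}+\frac{\eta^{1-\alpha}}n\Big)\OPT=\big(1+\eps+O(n^{-1/\alpha})\big)\OPT.\qedhere
\]
\end{proof}

Some loss depending on $n$ is necessary, already in the setting of~\cite{DJV}. We adapt the classical argument against balanced efficient mechanisms~\cite{GL,W}.

\begin{theorem}\label{thm:imp}
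For every $n\ge2$ there are $\eps_n>0$ and $T$ such that no mechanism is truthful in expectation, exactly budget-balanced and $(1+\eps_n)$-efficient. This holds for unit jobs released at time $0$ with linear delay costs, and regardless of running time.
\end{theorem}

\begin{proof}
Let $f_j(d)=p_jd$, with $\vec p$ in the box given by $2(n-j)+1\le p_j\le2(n-j)+2$. Near this box the weights are strictly decreasing. By Theorem~1 of~\cite{DJV}, the optimal social cost over all schedules is then the smooth function
\[
V(\vec p)=c\sum_{j=1}^n(p_j+\dots+p_n)^{1-1/\alpha},
\]
where $c>0$ depends only on $\alpha$. Take $T$ large enough that $\OPT=V$ on the box. Suppose that a mechanism has the three properties, with a small $\eps$ in place of $\eps_n$. In this proof constants may depend on $n$.

Let $\bar d_j(\vec p)$ and $\Pi_j(\vec p)$ be the expected delay and the expected penalty of player $j$ under true announcements. Evaluate the outcome for $\vec p$ at the weights $\vec p^{\pm}$ obtained by changing $p_j$ by $\pm\sqrt\eps$. This gives $V(\vec p^\pm)\le(1+\eps)V(\vec p)\pm\sqrt\eps\,\bar d_j(\vec p)$. Hence $\bar d_j=\partial_jV+O(\sqrt\eps)$ uniformly on the box.

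By truthfulness, $\Pi_j$ is concave in $p_j$ with supergradient $\bar d_j$. So along each edge of the box in direction $j$, the increments of $\Pi_j$ and $V$ differ by $O(\sqrt\eps)$. Let $\square g$ be the alternating sum of a function $g$ over the corners of the box. Then $\square\Pi_j=\square V+O(\sqrt\eps)$ for every $j$.

By budget balance, $\sum_j\Pi_j$ is the expected social cost, which is $V+O(\eps)$. It follows that $(n-1)\,\square V=O(\sqrt\eps)$. But $\square V$ is, up to sign, the integral over the box of $\partial_1\cdots\partial_nV$. Only the term $j=1$ of $V$ contributes to this derivative, and it never vanishes. So $\square V\ne0$, and $\eps$ is bounded away from zero.
\end{proof}

\section{Final remark}

The degree of the polynomial in our running time grows very quickly with $1/\eps$, so the mechanisms are not meant to be run as they stand. It would be interesting to know whether the degree can be made independent of $\eps$, and whether Theorem~\ref{thm:det} holds in polynomial time.

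Two economic questions also remain. In Theorem~\ref{thm:bb} a single player may receive or pay a large amount, and we do not know whether the same guarantees are possible with nonnegative shares. Moreover, our range is built from the release dates and workloads. Allowing the players to misreport these as well would require a further idea.

\end{document}
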